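\documentclass[1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\begin{frontmatter}

\title{From Local Lyapunov Matrices to Globally Stable Recurrent Neural Network-Based Control of Asymptotically Homogeneous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many control schemes, including some based on Neural Networks (NNs), treat a nonlinear system one operating point at a time, by computing a gain and a quadratic Lyapunov function there. For systems without inputs, such local information does not imply global stability: this is the failure of the Markus--Yamabe conjecture. This paper shows that one unconstrained input changes the answer. We consider $x(t+1)=f(x(t))+Bu(t)$, where $B\neq0$ is constant and $f(\tau x)/\tau$ has a limit as $\tau\to\infty$. Suppose that each state $x$ has its own gain and Lyapunov matrix certifying contraction, with uniform bounds, on a ball of radius $w(1+\|x\|)$. The constant $w>0$ may be arbitrarily small, and the matrices of different states need not be related. We prove that every steady state can then be globally exponentially stabilized by a finite ReLU network with two scalar memory variables. The network only has to be fitted on a compact box. For continuously differentiable $f$ whose Jacobian is uniformly continuous at the same scale, we also prove that a uniform pointwise Kalman rank condition implies exact controllability between any two states in a fixed number of steps. Counterexamples show that stabilizability can fail if $B=0$, if the balls have a fixed radius, or if $B$ depends on the state.
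\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Linearization is the most widely used tool for controlling nonlinear systems. Gain scheduling and successive linearization both design a controller for the linear model at the current operating point. Their usual premise is that all of these linear models are stabilizable. A basic question is whether this premise makes the nonlinear system globally stabilizable by any controller at all.

For systems without inputs, this is the problem of Markus and Yamabe \cite{MY}, and the answer is negative. In continuous time there are counterexamples in dimension three \cite{CEGHM}, even with attracting periodic orbits \cite{CR}. In discrete time there is a rational counterexample in the plane, due to Szlenk \cite{CGM}. For systems with inputs, a related gap between pointwise and true controllability is known for state-dependent Riccati designs \cite{HHR}.

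Positive results therefore add a condition that ties different operating points together. One may require slow variation \cite{Desoer,RS}, a common quadratic Lyapunov function \cite{BEFB}, or a bounded deviation from one controllable linear system \cite{Lukes}. Control contraction metrics \cite{MS} allow a state-dependent Lyapunov matrix; however, they constrain its change along all trajectories. Spectral controllability tests are available for conewise linear systems \cite{CHS}, under an invertibility condition on a transfer matrix.

The same question underlies control based on Neural Networks (NNs). In this context, \cite{Dai} trains and verifies a NN controller together with a Lyapunov function, while \cite{FSS,APF} transfer guarantees from a robust controller that is assumed to exist. Li, Swensen and Hosseinzadeh \cite{LSH}, whose work is our starting point, propose to use only a quadratic Lyapunov function for each operating point. They assume that the dynamics are Lipschitz, that every linearization is stabilizable, and that the linearization error $f(x)-Df(x)x$ is bounded. Section \ref{sec:examples} shows that these three assumptions alone do not guarantee stabilizability. Nevertheless, the last one has a useful consequence: it makes the dynamics homogeneous at infinity. This paper shows that such homogeneity can replace every condition relating the Lyapunov matrices of different operating points.

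The key contributions concern discrete-time systems that are homogeneous at infinity and have a constant nonzero input matrix and unconstrained inputs. They are: i) proving that uniform local quadratic certificates, each valid on a ball of arbitrarily small but fixed relative radius, imply global exponential stabilizability; ii) realizing the controller as a finite ReLU network with two scalar memory variables, with a tracking error proportional to the training error; and iii) proving a global version of Kalman's rank test when the Jacobian is uniformly continuous at the same scale. To the best of our knowledge, these implications are new. They hold in every dimension, and the nonlinearity need not be small.

The main idea is to enlarge the set of steady states. For a homogeneous system, a solution of $f(x)+Bu=\lambda x$ generates the trajectory $\lambda^tx$, along which the linearization is constant. A certificate for one operating point is therefore valid along this whole trajectory. For large $\lambda$, the trajectory grows so quickly that every initial error becomes negligible relative to it. We show that such rays form a continuous family reaching down to $\lambda=1$, where they join the true steady states. Thus, the controller first drives the state away from the target, then slowly lowers the growth rate, and finally returns along the steady states.

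Several ingredients have precedents. Growing and then shrinking a scale variable is the zooming technique of quantized control \cite{BL}. Leaving an equilibrium to gain controllability is Coron's return method \cite{Coron}. Slow motion along steady states is used in quasi-static deformation \cite{CT} and in reference governors \cite{GDK}. Invariant rays appear in the stabilization of low-dimensional homogeneous systems \cite{Kawski,Dayawansa}. What is added here is the continuation in the growth rate, and a continuous feedback that carries it out from every initial condition.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:scheme} develops and analyzes the control scheme. Sections \ref{sec:training} and \ref{sec:nn} replace it by a NN. Section \ref{sec:kalman} proves the controllability theorem, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

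\paragraph*{Notation} We use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For $P\succ0$, $\|x\|_P=\sqrt{x^\top Px}$. We write $(c)_+=\max\{c,0\}$, and $\clip(c;c_1,c_2)$ for the point of $[c_1,c_2]$ nearest to $c$. A superscript $+$ denotes the value at the next time instant. For $\tau>0$, we set $f_\tau(x)=f(\tau x)/\tau$.

\section{Problem Statement}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t))+Bu(t),
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^p$, and $B\neq0$. After discarding redundant inputs, we may assume that $B$ has full column rank $p\ge1$.

\begin{assumption}\label{as:local}
There are constants $\gamma,w\in(0,1)$ and $\kappa\geq1$ with the following property. For every $x\in\R^n$ there are matrices $P$ and $K$, with $I\preceq P\preceq\kappa^2I$ and $\|K\|\le\kappa$, such that
\begin{equation}\label{eq:cert}
\|f(x')-f(x'')+BK(x'-x'')\|_P\le\gamma\|x'-x''\|_P
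\end{equation}
for all $x',x''$ within distance $w(1+\|x\|)$ of $x$.
\end{assumption}

\begin{assumption}\label{as:hom}
The map $f$ is asymptotically homogeneous; that is, $f_\tau(x)$ converges as $\tau\to\infty$, for every $x\in\R^n$.
\end{assumption}

We call $(P,K)$ a certificate at $x$. Note that the successor of $x$ will usually lie outside the ball on which this certificate is valid. Assumption \ref{as:local} implies that $f$ is globally Lipschitz; let $\mu$ be a Lipschitz constant. The next proposition relates the assumptions to familiar conditions.

\begin{proposition}\label{prop:suff}
\emph{(a)} Let $f$ be continuously differentiable, with Jacobians in a compact set $\mathcal A$ such that $(A,B)$ is stabilizable for all $A\in\mathcal A$. Suppose that
\begin{equation}\label{eq:mod}
\|Df(x')-Df(x)\|\le\omega\!\left(\frac{\|x'-x\|}{1+\|x\|}\right)\quad\text{for all }x,x',
\end{equation}
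where $\omega$ is nondecreasing and $\omega(0^+)=0$. Then Assumption \ref{as:local} holds. If all these pairs $(A,B)$ are controllable, it holds with any prescribed $\gamma\in(0,1)$.

\emph{(b)} Let $f$ be continuous and affine on each of finitely many polyhedra covering $\R^n$. Say that a family of these pieces touches if the closures of their images under $x\mapsto x/(1+\|x\|)$ have a common point. Suppose that each touching family has a pair $P\succ0$, $K$ with $(A+BK)^\top P(A+BK)\prec P$ for all of its linear parts $A$. Then Assumption \ref{as:local} holds.

\emph{(c)} Assumption \ref{as:hom} holds if $f$ is continuously differentiable and $\|f(x)-Df(x)x\|\le\delta$ on $\R^n$ for some $\delta$. It also holds if $f$ is Lipschitz and definable in an o-minimal structure.
\end{proposition}

\begin{proof}
(a) Each $A\in\mathcal A$ has a pair $(P,K)$ for which $A+BK$ has $P$-norm less than one. In the controllable case, the norm can be made less than any prescribed $\gamma$. Such a bound persists near $A$, so finitely many pairs and neighborhoods cover $\mathcal A$, with a common $\gamma<1$. Choose $w$ so that $2\omega(w)$ is less than a Lebesgue number of this cover. Integrating $Df+BK$ along segments gives \eqref{eq:cert}.

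(b) The image of the ball of radius $w(1+\|x\|)$ about $x$ has diameter at most $4w$. By compactness, if $w$ is small, the pieces meeting any such ball form a touching family. Again, integrate along segments.

(c) In the first case, $\|\partial_\tau f_\tau(x)\|\le\delta/\tau^2$, which is integrable at infinity. In the second case, each coordinate of $f_\tau(x)$ is bounded for $\tau\ge1$, and is eventually monotone by the monotonicity theorem \cite{vdD}.
\end{proof}

\begin{remark}
The first condition in (c) is the assumption on the linearization error in \cite{LSH}. The second covers all Lipschitz semialgebraic maps and, by \cite{Wilkie}, all finite networks with ReLU, tanh or softplus activations. For bounded $Df$, condition \eqref{eq:mod} holds if $\|D^2f(x)\|\le C/(1+\|x\|)$, however large $C$ is.
\end{remark}

A steady state is a pair $(\bar x,\bar u)$ with $\bar x=f(\bar x)+B\bar u$.

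\begin{problem}\label{prob}
Given a steady state, find a NN-based controller under which $x(t)\to\bar x$ and $u(t)\to\bar u$ from every initial state in $\R^n$.
\end{problem}

Both assumptions survive a translation of $(x,u)$, with a smaller $w$, because $f$ is Lipschitz and $1+\|x\|\le(1+\|x+\bar x\|)(1+\|\bar x\|)$. When addressing Problem \ref{prob}, we therefore take $(\bar x,\bar u)=(0,0)$.

\section{Growth-Scheduled Control}\label{sec:scheme}

This section constructs the family of references, schedules a controller along it, and proves global convergence. Assumptions \ref{as:local} and \ref{as:hom} are in force throughout.

\subsection{Steady States and Growing Rays}

\begin{lemma}\label{lem:cont}
After replacing $(w,\kappa)$ by $(w/4,\kappa^3)$, the certificate $(P(x),K(x))$ can be chosen continuous in $x$.
\end{lemma}

\begin{proof}
Use the standard variables $Q=P^{-1}$ and $Y=KQ$ \cite{BEFB}. Since $f$ is Lipschitz, \eqref{eq:cert} holds on a ball if and only if
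\[
\begin{bmatrix}\gamma Q&(AQ+BY)^\top\\ AQ+BY&\gamma Q\end{bmatrix}\succeq0
\]
for $A=Df(x')$ and almost every $x'$ in the ball. This condition is convex in $(Q,Y)$.

Take a locally finite partition of unity $\{\varphi_i\}$ subordinate to balls with centers $x_i$ and radii $\frac w4(1+\|x_i\|)$. Let $(Q_i,Y_i)$ come from a certificate at $x_i$. If $\varphi_i(x)>0$, then $1+\|x\|\le2(1+\|x_i\|)$, so this certificate is valid on the ball of radius $\frac w4(1+\|x\|)$ about $x$. Hence $Q=\sum\varphi_iQ_i$ and $Y=\sum\varphi_iY_i$ give a certificate there. Finally, $\kappa^{-2}I\preceq Q\preceq I$ and $\|YQ^{-1}\|\le\kappa^3$.
\end{proof}

From now on, $w<1/4$ and $\kappa$ denote the constants given by Lemma \ref{lem:cont}. Define
\[
\Lambda=2+2\kappa(\mu+\kappa\|B\|),\qquad G_\lambda(x,u)=f(x)+Bu-\lambda x,\qquad \mathcal E_\lambda=G_\lambda^{-1}(0).
\]
Thus, $\mathcal E_1$ is the set of steady states. The following lemma is where the presence of an input is used.

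\begin{lemma}[Continuation]\label{lem:path}
The set $\mathcal E_1$ is nonempty and path-connected. Moreover, for all $\lambda_1\in(\gamma,1]$ and $\rho_0>0$, there is a continuous path $(\xi_\lambda,\zeta_\lambda)\in\mathcal E_\lambda$, $\lambda\in[\lambda_1,\Lambda]$, with $\|\xi_\lambda\|\ge\rho_0$ throughout.
\end{lemma}

\begin{proof}
Let $a_0=(\lambda_1-\gamma)w/\kappa$. For $\lambda\ge\lambda_1$ and $\|d\|\le a_0(1+\|x\|)$, consider the map
\[
h\mapsto\lambda^{-1}\big(f(x+h)-f(x)+BK(x)h-d\big).
\]
By \eqref{eq:cert}, it is a contraction of $\{h:\|h\|_{P(x)}\le w(1+\|x\|)\}$ into itself. Its fixed point satisfies
\begin{equation}\label{eq:h}
\|h\|\le\|h\|_{P(x)}\le\frac{\kappa\|d\|}{\lambda_1-\gamma}.
\end{equation}
Being unique and locally bounded, it is continuous in $(x,\lambda,d)$. For $z=(x,u)$, put $S_\lambda(z;d)=(x+h,u+K(x)h)$. Then
\begin{equation}\label{eq:S}
G_\lambda(S_\lambda(z;d))=G_\lambda(z)+d,\qquad S_\lambda(z;0)=z.
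\end{equation}

First, consider the continuous map
\[
\Phi(z)=S_1\!\left(z;\,-\frac{a_0\,G_1(z)}{\max\{a_0,\|G_1(z)\|\}}\right).
\]
It fixes $\mathcal E_1$ and lowers $\|G_1\|$ by $\min\{a_0,\|G_1\|\}$. On each bounded set, its iterates become stationary after finitely many steps. Their limit is a continuous retraction of $\R^{n+p}$ onto $\mathcal E_1$. Hence $\mathcal E_1$ is nonempty and contractible, and in particular path-connected.

Next, near $(x_0,u_0)\in\mathcal E_1$, use the coordinates $x=x_0+h$ and $u=u_0+K(x_0)h+v$. The equation $G_1=0$ says that $h$ is the fixed point above for the data $(x_0,1,-Bv)$. Thus, $\mathcal E_1$ is locally a graph over $v\in\R^p$, and so it is a $p$-dimensional topological manifold without boundary. If it were compact, its $p$th homology with coefficients modulo $2$ would be nonzero. Since $p\ge1$, this would contradict contractibility. Hence the closed set $\mathcal E_1$ is unbounded. On $\mathcal E_1$ we have $Bu=x-f(x)$, and $B$ has full column rank, so $x$ is unbounded on $\mathcal E_1$.

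Finally, let $z=(x,u)\in\mathcal E_{\lambda'}$, $\lambda\ge\lambda_1$ and $|\lambda-\lambda'|\le a_0$. By \eqref{eq:S}, the point $S_\lambda(z;(\lambda-\lambda')x)$ belongs to $\mathcal E_\lambda$. It is continuous in $\lambda$ and equals $z$ at $\lambda'$. By \eqref{eq:h}, its state component has norm at least $(1-w)\|x\|$. Starting from $\lambda'=1$, a fixed finite number of such steps covers $[\lambda_1,\Lambda]$. It remains to start at a point of $\mathcal E_1$ with sufficiently large $\|x\|$.
\end{proof}

For such a path, write
\[
\rho_\lambda=\|\xi_\lambda\|,\quad e_\lambda=\xi_\lambda/\rho_\lambda,\quad \nu_\lambda=\zeta_\lambda/\rho_\lambda,\quad P_\lambda=P(\xi_\lambda),\quad K_\lambda=K(\xi_\lambda).
\]

\begin{lemma}[Tracking of Rays]\label{lem:ray}
Let $\lambda_1\in(\gamma,1]$ and $\theta>0$. There is $\rho_0\ge2$ such that
\begin{equation}\label{eq:close}
\kappa\|f_\tau(y)-f_{\tau'}(y)\|\le\theta\quad\text{for }\|y\|\le2\text{ and }\tau,\tau'\ge\rho_0.
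\end{equation}
Take a path from Lemma \ref{lem:path} with this $\rho_0$, and let $\tau\ge\rho_0$. If $\|y-e_\lambda\|\le w$, then
\begin{equation}\label{eq:ray}
\big\|f_\tau(y)+B\big(\nu_\lambda+K_\lambda(y-e_\lambda)\big)-\lambda e_\lambda\big\|_{P_\lambda}\le\gamma\|y-e_\lambda\|_{P_\lambda}+\theta.
\end{equation}
For all $y,y'\in\R^n$ with $\|y'-e_\Lambda\|\le\|y-e_\Lambda\|$,
\begin{equation}\label{eq:top}
\big\|f_\tau(y)+B\big(\nu_\Lambda+K_\Lambda(y'-e_\Lambda)\big)-\Lambda e_\Lambda\big\|_{P_\Lambda}\le\tfrac\Lambda2\|y-e_\Lambda\|_{P_\Lambda}+\theta.
\end{equation}
\end{lemma}

\begin{proof}
The maps $f_\tau$ are $\mu$-Lipschitz and converge pointwise, so they converge uniformly on compact sets. This gives \eqref{eq:close}.

By construction, $f_{\rho_\lambda}(e_\lambda)+B\nu_\lambda=\lambda e_\lambda$. Also, $f_{\rho_\lambda}$ satisfies \eqref{eq:cert} with $(P_\lambda,K_\lambda)$ on the ball of radius $w$ about $e_\lambda$. Replacing $f_{\rho_\lambda}(y)$ by $f_\tau(y)$ costs at most $\theta$, which proves \eqref{eq:ray}.

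For \eqref{eq:top}, apply \eqref{eq:ray} at the point $e_\Lambda$. The remaining term $f_\tau(y)-f_\tau(e_\Lambda)+BK_\Lambda(y'-e_\Lambda)$ has $P_\Lambda$-norm at most $\kappa(\mu+\kappa\|B\|)\|y-e_\Lambda\|$.
\end{proof}

\subsection{Control Structure}\label{sec:structure}

The controller stores a scale $\tau\ge1$ and a growth rate $\lambda$, and it acts on the normalized state $y=x/\tau$. Set
\[
w_1=w/8,\qquad\theta=(1-\gamma)w_1/16.
\]
Apply Lemma \ref{lem:ray} with this $\theta$ and $\lambda_1=1$, and let $R=\|\xi_1\|\ge\rho_0\ge2$. By Lemma \ref{lem:path}, there is a path $(\bar\xi(s),\bar\zeta(s))\in\mathcal E_1$, $s\in[1,R]$, that starts at $(0,0)$ and equals $(\xi_1,\zeta_1)$ for $s\ge2$. Join the two paths into one continuous schedule:
\[
\big(q(s),\nu(s),\mathsf P(s),\mathsf K(s)\big)=
\begin{cases}
\big(\bar\xi(s)/s,\ \bar\zeta(s)/s,\ P(\bar\xi(s)),\ K(\bar\xi(s))\big),&1\le s\le R,\\
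(e_\lambda,\nu_\lambda,P_\lambda,K_\lambda),&s=R+\lambda-1,\ \lambda\in[1,\Lambda].
\end{cases}
\]
The scheduling variable, the normalized input and the truncated tracking error are
\begin{align*}
s(\tau,\lambda)&=\min\{\tau,R\}+(\lambda-1)_+,\\
a(y,s)&=\nu(s)+\mathsf K(s)(y-q(s)),\\
V(y,s)&=\min\big\{\|y-q(s)\|_{\mathsf P(s)},\,2w_1\big\}.
\end{align*}
Let $\mathcal Y$ be a cube centered at the origin whose interior contains the closed ball of radius $w$ about every $q(s)$. Let $\sat$ be the projection onto $\mathcal Y$. Note that $V(\sat y,s)=V(y,s)$.

\begin{lemma}\label{lem:eta}
There is $\eta\in(0,1/2)$ with the following property. Define
\[
\mathcal M=\big\{(\tau,\lambda):\tau\ge1,\ \max\{1-\eta,1/\tau\}\le\lambda\le\Lambda\big\},
\]
and call $(\tau,\lambda)\in\mathcal M$ regular if $\lambda\le1+\eta$ or $\tau\ge R$. If $(\tau,\lambda)$ is regular, $s=s(\tau,\lambda)$ and $V(y,s)<2w_1$, then
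\begin{equation}\label{eq:onestep}
V\!\left(\frac{f_\tau(y)+Ba(y,s)}{\lambda},\ s(\lambda\tau,\lambda)\right)\le\gamma V(y,s)+2\theta.
\end{equation}
\end{lemma}

\begin{proof}
First suppose that $\lambda=1$, or that $\lambda\ge1$ and $\tau\ge R$. Then $s(\lambda\tau,\lambda)=s$. We claim that, for $\|y-q(s)\|\le w/2$,
\begin{equation}\label{eq:exactsched}
\big\|\lambda^{-1}\big(f_\tau(y)+Ba(y,s)\big)-q(s)\big\|_{\mathsf P(s)}\le\gamma\|y-q(s)\|_{\mathsf P(s)}+\theta.
\end{equation}
For $\tau\ge R$, this follows from \eqref{eq:ray}. For $\lambda=1$ and $\tau\le R$, we have $s=\tau\le2(1+\|\bar\xi(\tau)\|)$. Thus $\tau y$ lies in the ball certified at the steady state $\bar\xi(\tau)$, and \eqref{eq:cert} gives the claim.

It remains to treat $|\lambda-1|\le\eta$. Both $s(\tau,\lambda)$ and $s(\lambda\tau,\lambda)$ are then within $(1+2R)\eta$ of $s(\tau,1)$. The schedule is uniformly continuous, and $f_\tau$ is bounded on $\mathcal Y$ uniformly in $\tau\ge1$. Hence, for small $\eta$, the condition $V(y,s)<w/4$ implies $\|y-q(s(\tau,1))\|\le w/2$. Moreover, the two untruncated norms in \eqref{eq:onestep} differ from their values at $\lambda=1$ by at most $\theta/2$ each, uniformly in $y\in\mathcal Y$ and $\tau$. Now apply \eqref{eq:exactsched} at $\lambda=1$.
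\end{proof}

The function $V$ is bounded and uniformly continuous. We can therefore choose $L>4w_1/\eta$ such that
\begin{equation}\label{eq:L}
|V(y,s)-V(y,s')|\le\theta+L|s-s'|\quad\text{for all }y,s,s'.
\end{equation}
Finally, set
\[
\varepsilon=\min\Big\{\frac{2\theta}{3L},\frac\eta6\Big\},\qquad
\Delta_0=\min\Big\{\frac{\theta}{2\kappa\|B\|},\frac\varepsilon2\Big\},\qquad
b(y,s,\lambda)=\lambda-2\varepsilon+\frac{\Lambda+1}{w_1}\big(V(y,s)-w_1\big)_+.
\]
The control scheme is
\begin{equation}\label{eq:ctrl}
u=\tau\hat a,\qquad\tau^+=\lambda\tau,\qquad\lambda^+=\clip\big(\hat b;\ \max\{1-\eta,1/\tau^+\},\ \Lambda\big).
\end{equation}
To prepare for the NN, we allow $\hat a$ and $\hat b$ to be any values with
\begin{equation}\label{eq:err}
\|\hat a-a(\sat y,s)\|\le\Delta\le\Delta_0,\qquad|\hat b-b(\sat y,s,\lambda)|\le\varepsilon,
\end{equation}
where $y=x/\tau$ and $s=s(\tau,\lambda)$. The set $\mathcal M$ is invariant under \eqref{eq:ctrl}. In words, the growth rate falls slowly while the normalized error is small, and it is raised when the error is large.

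\subsection{Theoretical Analysis}

\begin{theorem}[Global Convergence]\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumptions \ref{as:local} and \ref{as:hom}, and let it be controlled by \eqref{eq:ctrl}--\eqref{eq:err}. For every $x(0)\in\R^n$ and every initial memory in $\mathcal M$, the memory is eventually equal to $(1,1)$, and
\begin{equation}\label{eq:ub}
\limsup_{t\to\infty}\|x(t)\|\le\frac{\kappa\|B\|}{1-\gamma}\,\Delta.
\end{equation}
Suppose, in addition, that $\hat a=a(\sat y,1)$ whenever $(\tau,\lambda)=(1,1)$. Then $x(t)\to0$ and $u(t)\to0$. Moreover, there are $C>0$ and $\beta\in(0,1)$ such that the initialization $\tau(0)=\max\{1,\|x(0)\|\}$, $\lambda(0)=1$ gives
\begin{equation}\label{eq:ges}
\|x(t)\|+\|u(t)\|\le C\beta^t\|x(0)\|\quad\text{for all }x(0)\in\R^n,\ t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Write $V=V(y,s(\tau,\lambda))$ and $\ell=\max\{\lambda,1\}$ along the trajectory. The update of $\lambda$ has three properties:
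\begin{itemize}
\item[(P1)] $\ell^+\ge\ell-3\varepsilon$ at all times.
\item[(P2)] If $V\le w_1$, then $\lambda^+\le\max\{\lambda-\varepsilon,\,1-\eta,\,1/\tau^+\}$. In particular, $\ell^+\le\ell$.
\item[(P3)] If $V=2w_1$, then $\lambda^+=\Lambda$.
\end{itemize}
The normalized state obeys $y^+=(f_\tau(y)+B\hat a)/\lambda$. Suppose that the memory is regular and $V<2w_1$. Compared with \eqref{eq:onestep}, the input error adds at most $2\kappa\|B\|\Delta\le\theta$. By \eqref{eq:L}, the change of $\lambda$ adds at most $\theta+L|\ell^+-\ell|$. By (P1), $|\ell^+-\ell|\le\ell^+-\ell+6\varepsilon$. Since $6L\varepsilon\le4\theta$, we obtain
\begin{equation}\label{eq:key}
V^+\le\gamma V+8\theta+L(\ell^+-\ell),\qquad\text{where }8\theta=(1-\gamma)w_1/2.
\end{equation}
Let $\mathcal C$ be the set of closed-loop states with regular memory and $V\le w_1$.

\emph{Step 1: convergence inside $\mathcal C$.} In $\mathcal C$, (P2) and \eqref{eq:key} give $V^+\le w_1$. If $\lambda\le1+\eta$, then $\lambda^+\le1+\eta$. Otherwise, $\tau^+\ge\tau\ge R$. Thus, $\mathcal C$ is invariant.

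By (P2), within $\lceil\Lambda/\varepsilon\rceil$ steps the rate reaches its lower limit $\max\{1-\eta,1/\tau\}$. It then stays at this limit, because $\tau$ is nonincreasing and so the limit is nondecreasing. From then on,
\begin{equation}\label{eq:tau}
\tau^+=\max\{(1-\eta)\tau,1\}.
\end{equation}
Hence the memory reaches $(1,1)$ and remains there. At that point $s=1$, $q(1)=0$, $\nu(1)=0$ and $\|x\|\le w_1$. By \eqref{eq:cert},
\begin{equation}\label{eq:final}
\|x^+\|_{P(0)}\le\gamma\|x\|_{P(0)}+\kappa\|B\|\,\|\hat a-K(0)x\|.
\end{equation}
This proves \eqref{eq:ub} and the convergence claim for every trajectory that enters $\mathcal C$.

\emph{Step 2: every trajectory enters $\mathcal C$.} Each time instant before entry is of one of the following types. For each type, we record the change of $U=V-L\ell\in[-L\Lambda,2w_1]$.
\begin{itemize}
\item Type I: the memory is not regular. By (P1), $U^+\le U+2w_1+3L\varepsilon$.
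\item Type II: the memory is regular and $w_1<V<2w_1$. By \eqref{eq:key}, $U^+\le U-8\theta$.
\item Type III: the memory is regular and $V=2w_1$. By (P3), $U^+\le2w_1-L\Lambda\le U$.
\end{itemize}

At an instant of type I we have $\lambda>1+\eta$, so $U^+\le2w_1-L(1+\eta-3\varepsilon)$. Until the next such instant, or until entry, $U$ does not increase. During this period,
\[
\ell\ge-U/L\ge1+\eta-3\varepsilon-2w_1/L>1.
\]
Thus, $\tau$ increases from the first instant of type I until entry. Each instant of type I requires $\tau<R$ and multiplies $\tau$ by more than $1+\eta$. There are therefore at most $N_1=1+\log R/\log(1+\eta)$ of them. Summing the changes of $U$ shows that the number of instants of type II is at most
\[
N_2=\big(2w_1+L\Lambda+N_1(2w_1+3L\varepsilon)\big)/(8\theta).
\]

Consequently, the instants of type III form at most $N_1+N_2+1$ runs of consecutive times. From the second instant of a run onward, $\lambda=\lambda^+=\Lambda$ by (P3), and $\tau\ge R$ by regularity. Put $D=\|y-e_\Lambda\|_{P_\Lambda}$, so that $D\ge2w_1\ge4\theta$ at these instants. Apply \eqref{eq:top} with $y'=\sat y$, and include the input error:
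\[
D^+\le\tfrac12D+2\theta/\Lambda\le\tfrac34D.
\]
Hence every run is finite, and the trajectory enters $\mathcal C$.

\emph{Step 3: the exponential estimate.} Any single step multiplies $1+\|y\|$ by at most a fixed constant, since $\hat a$ is bounded and $\lambda\ge1/2$. The same holds for any initial part of a run, since $D$ decreases. The length of a run is at most a constant times $1+\log(1+\|y\|)$, evaluated at its start. Under the stated initialization, $\|y(0)\|\le1$. It follows that the entry time and $\sup_t\|y(t)\|$ are bounded independently of $x(0)$.

Let $t_1$ be the first time at which the state is in $\mathcal C$ with memory $(1,1)$. By \eqref{eq:tau}, there is a constant $C_1$ with $\tau(t)\le C_1(1-\eta)^t\tau(0)$ for $t\le t_1$. Up to time $t_1$, both $\|x\|$ and $\|u\|$ are bounded by a constant times $\tau$. Afterwards, $u=K(0)x$, and \eqref{eq:final} gives decay at rate $\gamma$. With $\beta=\max\{\gamma,1-\eta\}$, we obtain
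\[
\|x(t)\|+\|u(t)\|\le C_2\beta^t\max\{1,\|x(0)\|\}
\]
for some constant $C_2$. This proves \eqref{eq:ges} when $\|x(0)\|\ge w_1/\kappa$. For smaller $x(0)$ we have $t_1=0$, and \eqref{eq:ges} follows from \eqref{eq:final}.
\end{proof}

\begin{remark}
Suppose that $Df$ is bounded, satisfies \eqref{eq:mod}, and has spectral radius at most some $\gamma_0<1$ everywhere. Suppose also that Assumption \ref{as:hom} holds. The uncontrolled system may have unbounded trajectories (Example \ref{ex:szlenk}). By Proposition \ref{prop:suff} and Theorem \ref{thm:main}, \emph{every} nonzero matrix $B$ makes it globally exponentially stabilizable.
\end{remark}

\section{Data Collection and NN Training}\label{sec:training}

Although the scheme operates on all of $\R^n$, it is determined by a function on the compact box $\mathcal Z=\mathcal Y\times[1-\eta,\Lambda]\times[0,1]$. For $z=(y,\lambda,1/\tau)\in\mathcal Z$ and $s=s(\tau,\lambda)$, define
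\[
\Theta(z)=\big(a(y,s),\ \lambda\,b(y,s,\lambda)\big)\in\R^p\times\R.
\]
Since $s$ does not depend on $\tau$ for $\tau\ge R$, the map $\Theta$ extends continuously to the face $1/\tau=0$.

A ReLU network $N=(N_a,N_b)$ is called \emph{$\Delta$-accurate} if $\|N-\Theta\|\le\Delta$ on $\mathcal Z$. It is called \emph{anchored} if $N_a(y,1,1)=K(0)y$ for all $y\in\mathcal Y$.

Anchored $\Delta$-accurate networks exist for every $\Delta>0$. Indeed, sample $\Theta$ on a rectangular grid of $\mathcal Z$ that has $\lambda=1$ as a grid value. Triangulate the cells and interpolate linearly. By uniform continuity, the error is at most $\Delta$ when the grid is fine enough. On the slice $\lambda=\tau=1$, the function $a$ equals $K(0)y$ and is reproduced exactly. Finally, every continuous piecewise affine function with finitely many pieces is a finite ReLU network \cite{ABMM}.

\section{NN-Based Control}\label{sec:nn}

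We store the current scale $\tau$ and the next scale $\sigma=\lambda\tau$. With $z=(\sat(x/\tau),\sigma/\tau,1/\tau)$, the NN-based controller is
\begin{equation}\label{eq:nn}
u=\tau N_a(z),\qquad\tau^+=\sigma,\qquad\sigma^+=\clip\big(\tau N_b(z);\ \max\{(1-\eta)\sigma,1\},\ \Lambda\sigma\big).
\end{equation}
Its memory lies in $\mathcal M'=\{(\tau,\sigma):(\tau,\sigma/\tau)\in\mathcal M\}$. The following theorem solves Problem \ref{prob}.

\begin{theorem}[Stability with the NN in the Loop]\label{thm:nn}
Let system \eqref{eq:sys} satisfy Assumptions \ref{as:local} and \ref{as:hom}, and let $N$ be $\Delta$-accurate with $\Delta\le\Delta_0$. Then the map $(x,\tau,\sigma)\mapsto(u,\tau^+,\sigma^+)$ in \eqref{eq:nn} is a finite ReLU network, and \eqref{eq:ub} holds from every initial condition in $\R^n\times\mathcal M'$.

If $N$ is also anchored, then $(0,1,1)$ is a globally asymptotically stable equilibrium of the closed loop on $\R^n\times\mathcal M'$. In that case, \eqref{eq:ges} holds with $\tau(0)=\sigma(0)=\max\{1,\|x(0)\|\}$.
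\end{theorem}

\begin{proof}
Let $\mathcal Y=[-c,c]^n$. The entries of $\tau z$ are $\clip(x_i;-c\tau,c\tau)$, $\sigma$ and $1$, which are computed by ReLU units. Since the ReLU function is positively homogeneous, $\tau N(z)$ is obtained by feeding $\tau z$ to $N$ and turning each bias into a weight on the input $\tau$. The remaining operations are maxima and minima. This proves the first claim.

Next, \eqref{eq:nn} is \eqref{eq:ctrl} with $\hat a=N_a(z)$ and $\hat b=N_b(z)/\lambda$. The error in $\hat b$ is at most $2\Delta\le\varepsilon$. Thus, Theorem \ref{thm:main} gives all the other claims except Lyapunov stability.

Let $N$ be anchored. Initial conditions sufficiently close to $(0,1,1)$ belong to $\mathcal C$ and satisfy $1/\tau^+>\max\{\lambda-\varepsilon,1-\eta\}$. By (P2), $\lambda^+=1/\tau^+$, so the memory equals $(1,1)$ after two steps. The closed-loop map is continuous and fixes $(0,1,1)$. After these two steps, $\|x\|_{P(0)}$ is nonincreasing by \eqref{eq:final}. This proves stability.
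\end{proof}

\begin{remark}
The tolerance $\Delta_0$ is fixed before training. One finite dataset therefore gives the region of attraction $\R^n$, and an anchored network has zero steady-state error at a nonzero training error.
\end{remark}

\section{Global Controllability}\label{sec:kalman}

When the linearizations are controllable, the rays can be continued to growth rates close to zero. This gives a global form of Kalman's rank test.

\begin{theorem}[Exact Controllability]\label{thm:kalman}
Let $f$ be continuously differentiable and satisfy \eqref{eq:mod} and Assumption \ref{as:hom}. Suppose that its Jacobians lie in a compact set $\mathcal A$ such that $(A,B)$ is controllable for all $A\in\mathcal A$. Then there are constants $T$ and $C$ such that system \eqref{eq:sys} can be steered from any $x^{\mathrm i}\in\R^n$ to any $x^{\mathrm f}\in\R^n$ in exactly $T$ steps, with $\|u(t)\|\le C(1+\|x^{\mathrm i}\|+\|x^{\mathrm f}\|)$.
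\end{theorem}

\begin{proof}
\emph{Step 1: constants.} For $A\in\mathcal A$, consider
\begin{equation}\label{eq:lin}
d_{t+1}=Ad_t+Bv_t+c_t,\qquad t=0,\dots,n-1.
\end{equation}
The pseudoinverse of the controllability matrix gives inputs $v_t$, linear in $(d_0,d_*,c_0,\dots,c_{n-1})$, that achieve $d_n=d_*$. By compactness, there is $C_0\ge1$, independent of $A$, such that all $\|d_t\|$ and $\|v_t\|$ are at most $C_0\max\{\|d_0\|,\|d_*\|,\max_j\|c_j\|\}$.

Choose $w'\in(0,1)$ with $\omega(w')\le1/(2C_0)$, and set
\[
\lambda_1=\frac{w'}{2C_0},\qquad\alpha=\lambda_1^n,\qquad r=2C_0\alpha=w'\lambda_1^{n-1}.
\]
By Proposition \ref{prop:suff}(a), Assumption \ref{as:local} holds with $\gamma=\lambda_1/2$. Let $w$, $\kappa$ and $\Lambda$ be the corresponding constants after Lemma \ref{lem:cont}. Put $m=\min\{\alpha,w\}$, and apply Lemma \ref{lem:ray} with $\theta=\lambda_1m/4$.

\emph{Step 2: reaching a rapidly decaying ray.} We use $y=x/\tau$, $\tau^+=\lambda\tau$ and $u=\tau(\nu_\lambda+K_\lambda(y-e_\lambda))$, with a predetermined sequence of rates. Assume for now that $\|y(0)\|\le1$ and that all scales are at least $\rho_0$. Let $D=\|y-e_\lambda\|_{P_\lambda}$, so that $D\le2\kappa$ initially.

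First hold $\lambda=\Lambda$. By \eqref{eq:top}, $D^+\le D/2+\theta$. Since $2\theta<m$, we have $D\le m$ after a fixed number of steps.

Then lower $\lambda$ to $\lambda_1$ in equal decrements. If $D\le m$, then by \eqref{eq:ray} the next error, measured before $\lambda$ is changed, is at most $(\gamma m+\theta)/\lambda_1=3m/4$. By uniform continuity of $(e_\lambda,P_\lambda)$, a sufficiently small fixed decrement adds at most $m/4$. Hence, at a fixed time $T_1$, we have $\|y(T_1)-e_{\lambda_1}\|\le\alpha$.

All scales are fixed multiples of $\tau(0)$. Take $\tau(0)=C_3(1+\|x^{\mathrm i}\|+\|x^{\mathrm f}\|)$ with a large constant $C_3$. Then the provisional assumptions hold, and $\tau=\tau(T_1)$ satisfies $\tau\lambda_1^n\ge\rho_0$ and $\|x^{\mathrm f}\|/\tau\le\alpha$.

\emph{Step 3: exact arrival.} Drop the subscript $\lambda_1$ from $e$, $\nu$, $\rho$ and $\xi$, and let $A=Df(\xi)$. Write
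\[
x(T_1+t)=\tau(\lambda_1^te+d_t),\qquad u(T_1+t)=\tau(\lambda_1^t\nu+v_t).
\]
Since $f_\rho(e)+B\nu=\lambda_1e$, system \eqref{eq:sys} becomes \eqref{eq:lin} with $c_t=\Gamma_t(d_t)$, where
\[
\Gamma_t(d)=\lambda_1^t\Big(f_{\tau\lambda_1^t}\big(e+\lambda_1^{-t}d\big)-f_\rho(e)\Big)-Ad.
\]
If $\|d\|\le r$ and $t\le n-1$, then $\|\lambda_1^{-t}d\|\le w'$. By \eqref{eq:close} and \eqref{eq:mod},
\[
\|\Gamma_t(d)\|\le\theta+\omega(w')r\le2\alpha.
\]
We have $\|d_0\|\le\alpha$, and the required endpoint $d_*=x^{\mathrm f}/\tau-\lambda_1^ne$ has norm at most $2\alpha$.

For any sequence $c$ with $\max_t\|c_t\|\le2\alpha$, Step 1 gives a solution $d_t(c)$ of \eqref{eq:lin} that ends at $d_*$ and satisfies $\|d_t(c)\|\le r$. Thus, $c\mapsto(\Gamma_t(d_t(c)))_t$ maps this compact convex set continuously into itself. By Brouwer's theorem, it has a fixed point. The corresponding inputs steer \eqref{eq:sys} to $x^{\mathrm f}$ at time $T=T_1+n$. All inputs used are bounded by a fixed multiple of $\tau(0)$.
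\end{proof}

\section{Examples}\label{sec:examples}

This section examines the role of the hypotheses. The first three examples use Szlenk's map \cite{CGM}, in the form
\[
F_c(z)=\frac{k\,(-z_2^3,\ z_1^3)}{c+\|z\|^2},\qquad z\in\R^2,\quad c>0,\quad k=1.1.
\]
Put $m_i=z_i^2/(c+\|z\|^2)$, so that $m_1+m_2\le1$. Direct calculation gives
\[
\det DF_c=k^2m_1m_2\big(9-6(m_1+m_2)\big),\qquad(\operatorname{tr}DF_c)^2=4k^2m_1m_2(m_1-m_2)^2\le4\det DF_c.
\]
Both eigenvalues therefore have squared modulus $\det DF_c\le3k^2/4<1$. However, $F_1$ exchanges the two coordinate axes, and $\|F_1(z)\|\ge1.05\|z\|$ on them when $\|z\|\ge5$.

\begin{example}[No input]\label{ex:szlenk}
Let $f=F_1$ and $B=0$. We have $f(x)=H(x,1)$, where $H$ is homogeneous of degree one and smooth away from the origin. Hence $Df$, $(1+\|x\|)D^2f$ and $f(x)-Df(x)x$ are bounded. The proof of Proposition \ref{prop:suff} shows that Assumptions \ref{as:local} and \ref{as:hom} hold. Some trajectories diverge, so the condition $B\ne0$ cannot be removed.
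\end{example}

\begin{example}[No contraction metric]
Let $z^+=F_{1+v^2}(z)$ and $v^+=u$. This drift has the same form $H(x,1)$, and its Jacobian has spectral radius at most $k\sqrt3/2$. Thus, Theorem \ref{thm:nn} applies. Along a diverging axis trajectory with $v\equiv0$, we have $\partial z^+/\partial v=0$, and variations along the axes grow by a factor of at least $k$ per step. The linearization along this trajectory is not stabilizable. Hence the system has neither a common certificate $(P,K)$ nor a uniformly bounded control contraction metric.
\end{example}

\begin{example}[Balls of fixed radius]
Let $z^+=F_1(z)$ and $v^+=u$. This system is Lipschitz, its linearization error is bounded, and its linearizations are uniformly stabilizable. It thus satisfies the three assumptions of \cite{LSH} on $\R^3$. Its second derivatives are bounded, so it has uniform certificates on balls of a fixed radius. No input can prevent divergence.

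Controllable linearizations do not repair this. Let $J$ be the rotation by $\pi/2$, and consider
\[
z^+=2Jz+(\cos v-1,\ \sin v),\qquad v^+=u.
\]
The controllability matrix of each linearization has determinant of modulus $2$. The first and second derivatives are bounded, and Assumption \ref{as:hom} holds. Yet $\|z^+\|\ge2\|z\|-2$, so every trajectory with $\|z(0)\|>2$ diverges. Therefore, the factor $1+\|x\|$ cannot be removed from Assumption \ref{as:local} or from \eqref{eq:mod}.
\end{example}

\begin{example}[State-dependent input matrix]
Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\R^3$, with indices taken modulo $3$. Let $O(\phi)$ be the rotation by $\phi$ about $(1,1,1)$, oriented so that $A=O(2\pi/3)$ sends $\mathbf e_j$ to $\mathbf e_{j+1}$. The lines $\mathcal L_j=\mathbf e_{j-1}+\R\mathbf e_j$ are at distance one from each other and from the origin. Choose a smooth Lipschitz function $\phi$ equal to $2\pi j/3$ on $\mathcal L_j$, $j=1,2,3$, and consider
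\[
x^+=Ax+g(x)u,\qquad g(x)=O(\phi(x))\mathbf e_1.
\]
The drift has zero linearization error, and $[g,Ag,A^2g]=O(\phi(x))$ is orthogonal at every state. Nevertheless, every input maps $\mathcal L_j$ into $\mathcal L_{j+1}$. Hence the pointwise pairs $(Df(x),g(x))$ do not guarantee global stabilizability when $g$ varies.
\end{example}

\section{Conclusion}\label{sec:conclusion}

This paper studied when Lyapunov matrices computed separately at each operating point guarantee global control. For asymptotically homogeneous systems with a constant nonzero input matrix, uniform certificates on balls of any fixed relative radius were shown to suffice. The resulting controller is a finite ReLU network, fitted on a compact box. Under the regularity condition \eqref{eq:mod}, uniformly controllable linearizations were shown to imply exact global controllability.

The results have two main limitations. First, the controller deliberately produces large transients and needs unconstrained inputs, and we give no explicit bound on the overshoot or on the network size. Second, it uses two scalar memory variables. We have not proved that a continuous memoryless feedback, and hence a purely feedforward NN, exists under the same assumptions.

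\begin{thebibliography}{99}
\bibitem{MY} L. Markus and H. Yamabe, ``Global stability criteria for differential systems,'' \emph{Osaka Math. J.}, vol. 12, 1960.
\bibitem{CEGHM} A. Cima, A. van den Essen, A. Gasull, E. Hubbers, and F. Ma\~nosas, ``A polynomial counterexample to the Markus--Yamabe conjecture,'' \emph{Adv. Math.}, vol. 131, 1997.
\bibitem{CR} \'A. Casta\~neda and S. Rebollo-Perdomo, ``A family of Hurwitz polynomial vector fields in $\R^3$ having non-constant periodic orbits,'' arXiv:2610.09176, 2026.
\bibitem{CGM} A. Cima, A. Gasull, and F. Ma\~nosas, ``The discrete Markus--Yamabe problem,'' \emph{Nonlinear Anal.}, vol. 35, 1999.
\bibitem{HHR} K. D. Hammett, C. D. Hall, and D. B. Ridgely, ``Controllability issues in nonlinear state-dependent Riccati equation control,'' \emph{J. Guid. Control Dyn.}, vol. 21, 1998.
\bibitem{Desoer} C. A. Desoer, ``Slowly varying discrete system $x_{i+1}=A_ix_i$,'' \emph{Electron. Lett.}, vol. 6, 1970.
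\bibitem{RS} W. J. Rugh and J. S. Shamma, ``Research on gain scheduling,'' \emph{Automatica}, vol. 36, 2000.
\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{Lukes} D. L. Lukes, ``Global controllability of nonlinear systems,'' \emph{SIAM J. Control}, vol. 10, 1972.
\bibitem{MS} I. R. Manchester and J.-J. E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{CHS} M. K. Camlibel, W. P. M. H. Heemels, and J. M. Schumacher, ``Algebraic necessary and sufficient conditions for the controllability of conewise linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{Dai} H. Dai, B. Landry, L. Yang, M. Pavone, and R. Tedrake, ``Lyapunov-stable neural-network control,'' arXiv:2109.14152, 2021.
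\bibitem{FSS} J. Ferlez, X. Sun, and Y. Shoukry, ``Two-level lattice neural network architectures for control of nonlinear systems,'' arXiv:2004.09628, 2020.
\bibitem{APF} H. Alsmeier, M. Pfefferkorn, and R. Findeisen, ``Certified neural approximation of robust nonlinear model predictive control,'' arXiv:2610.29559, 2026.
\bibitem{LSH} A. Li, J. P. Swensen, and M. Hosseinzadeh, ``Provably-stable neural network-based control of nonlinear systems,'' arXiv:2502.00248, 2025.
\bibitem{BL} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{Coron} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Syst.}, vol. 5, 1992.
\bibitem{CT} J.-M. Coron and E. Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
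\bibitem{GDK} E. Garone, S. Di Cairano, and I. Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol. 75, 2017.
\bibitem{Kawski} M. Kawski, ``Homogeneous feedback laws in dimension three,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1989.
\bibitem{Dayawansa} W. P. Dayawansa, ``Recent advances in the stabilization problem for low dimensional systems,'' in \emph{Proc. IFAC Symp. Nonlinear Control Systems Design}, 1992.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, 1996.
\bibitem{ABMM} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, ``Understanding deep neural networks with rectified linear units,'' in \emph{Proc. Int. Conf. Learning Representations}, 2018.
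\end{thebibliography}

\end{document}
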